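\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ts}{\bm{\theta}^{\star}}
\newcommand{\mle}{\widehat{\bm{\theta}}}
\newcommand{\ER}{\mathcal{E}_{\mathrm{ER}}}
\newcommand{\SR}{\mathcal{E}_{\mathrm{SR}}}

\title{A short proof of top-$K$ recovery with a monotone adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Chen, Orecchia and Ma proved that a weighted maximum likelihood estimator (MLE) identifies the top $K$ of $n$ items from a near-optimal number of pairwise comparisons, even after an adversary adds edges to a random comparison graph. We give a short proof of their theorem. After one Newton step is subtracted from the error, optimality of the MLE gives an inequality across each level set of the residual, and an elementary lemma turns these inequalities into an entrywise bound. The argument uses only the spectral gap of the graph. It therefore covers unit weights as well as the weights of the original algorithm, and it weakens the required sample size from order $\kappa^4$ to order $\kappa^2$ in the condition number $\kappa$. In an appendix, a second application of the same lemma removes the $\log^2(n)$ factor that separated the theorem from the minimax lower bound.
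\end{abstract}

\section{Introduction}

The subject of this paper is the recovery of the $K$ best among $n$ items from noisy pairwise comparisons. Under the Bradley--Terry--Luce (BTL) model \cite{BT52}, each item $i$ has an unknown score $\theta_i^\star$, and
\[
\P[\,i\text{ beats }j\,]=\sigma(\theta_i^\star-\theta_j^\star),\qquad \sigma(s)\coloneqq\frac{1}{1+e^{-s}}.
\]
When the compared pairs form an Erd\H{o}s--R\'enyi graph and the scores are bounded, the MLE finds the top $K$ items from order $n\log(n)/\Delta_K^2$ comparisons, where $\Delta_K$ is the gap below the $K$-th score. This is optimal \cite{CS15,CFMW19,CGZ22}.

Yang, Chen, Orecchia and Ma \cite{YCOM24} showed that almost the same number suffices when a \emph{monotone adversary} inspects the random graph and adds edges of its choice. They reweight the edges by a semidefinite program (SDP) and then carry out a long analysis of the weighted MLE. We ask:

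\begin{center}
\emph{Can their full guarantee be read off directly from the optimality conditions of the MLE?}
\end{center}

\subsection{Technical challenges}

Added edges never decrease the spectral gap of the graph Laplacian, and this gap controls the linear part of the estimation error. The difficulty is the nonlinear remainder. We know of two earlier arguments that reach the sharp rate, and both handle the remainder through an $\ell_1$ estimate for electrical flows or voltages.

The proof in \cite{YCOM24} follows preconditioned gradient descent from the ground truth. It needs an induction over the iterates, a convergence proof, a criterion for existence of the MLE, and a conductance bound on the length of electrical flows \cite{KLOS14}. The last bound degrades with the maximum degree, which makes the SDP indispensable to that proof.

Han, Luo and Xu \cite{HLX26} removed the dependence on degrees. They take a single Newton step and localize with a surrogate likelihood, in order to control the Hessian along a path. The remainder is then governed by a random graph quantity. They relate this quantity to the $\ell_1$-deviation of a voltage profile, which they bound in turn by a level-set argument; see \cite[Sections~1 and~3]{HLX26}.

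\subsection{Main contributions}

\paragraph{Analytical contributions.}
We keep the single Newton step $\bm g$ and work with the level sets of the residual $\bm u=\mle-\ts-\bm g$ itself. There are three steps.
\begin{enumerate}
\item Hoeffding's inequality bounds $(g_i-g_j)^2$ by a multiple of the effective resistance between $i$ and $j$.
\item Lowering the estimate on an upper level set of $\bm u$ cannot improve the likelihood. So, on average over the edges leaving that set, $\bm u$ drops by at most a multiple of the effective resistance.
\item Every vector with this property is nearly constant (Lemma~\ref{lem:level}).
\end{enumerate}
The proof has no iterates, surrogate loss or random Hessian, and it estimates no flow or voltage in $\ell_1$. Existence of the MLE is a by-product.

Appendix~\ref{app:sharp}, which the main proof does not use, applies Lemma~\ref{lem:level} to the bias of the estimator. This removes the extra $\log^2(n)$ factor and answers the first open question of \cite{YCOM24}.

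\paragraph{Algorithmic consequences.}
Degrees play no role in our analysis, so unit weights suffice and the reweighting step can be skipped. The theorem of \cite{YCOM24} does name a particular reweighting algorithm, and we prove it for those weights too. This takes only the short Section~\ref{sec:sdp}, a direct form of the standard multiplicative weights argument for which we claim no new idea.

\subsection{Related work}

\paragraph{Ranking with the BTL model.}
Entrywise bounds on general graphs appear in \cite{LSR22,Che23}. The use of effective resistances in our first step comes from Chen \cite{Che23}, and the expansion around one Newton step is that of \cite{HLX26}.

Two recent papers on the unweighted MLE are closest to ours. Write $\Lambda$ for the spectral gap of the Laplacian weighted by comparison counts, and take the scores to be bounded. For $\Lambda=\omega(\log^2 n)$, Han, Luo and Xu \cite{HLX26} prove the rate $\sqrt{\log(n)/\Lambda}+\log^2(n)/\Lambda$ with probability $1-n^{-2}$. Our Theorem~\ref{thm:fixed} is essentially a weighted, non-asymptotic version of their uniform bound, with a shorter proof. For $\Lambda\gtrsim\log n$, Yang and Ma \cite{YM26} show that the level sets of the whole error $\mle-\ts$ shrink geometrically. Our inequality~\eqref{eq:contract} has the same form as their equation~(16). Their rate is $\sqrt{\log^3(n)/\Lambda}$, a factor $\log n$ above the one needed here.

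\paragraph{Level-set arguments.}
The ingredients of Lemma~\ref{lem:level} are classical. They are the truncation method of De Giorgi and Stampacchia \cite{Sta65}, the passage from a spectral gap to geometric decay \cite{AM85}, and Foster's theorem on effective resistances \cite{Fos49} in its form for subsets. Level sets of the MLE error also underlie the chaining arguments of \cite{SY99,HXC23}. Our contribution is to combine these ingredients into a deterministic statement that applies to the residual and to the bias.

\paragraph{Semi-random adversary.}
Monotone adversaries originate in graph algorithms \cite{BS95,FK01}. Reweighting has been used against them in matrix completion \cite{CG18} and spectral ranking \cite{LMS26}. That the MLE needs no reweighting was first shown in \cite{HLX26,YM26}.

\paragraph{Notation.}
Throughout, $n\ge2$, logarithms are natural unless a base is shown, and $\bm b_{ij}\coloneqq\bm e_i-\bm e_j$. For a vector $\bm x\in\R^n$ we write
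\[
x_{ij}\coloneqq x_i-x_j,\qquad \osc(\bm x)\coloneqq\max_{i,j}x_{ij}.
\]
Thus $\|\bm x\|_\infty\le\osc(\bm x)$ if $\bm x\perp\bm1$. An \emph{upper level set} of $\bm x$ is a set $\{i:x_i>t\}$. \emph{Weights} are numbers $w_{ij}=w_{ji}\ge0$ indexed by pairs of distinct items. Their Laplacian is $\bm L_w\coloneqq\sum_{i>j}w_{ij}\bm b_{ij}\bm b_{ij}^\top$, and their \emph{spectral gap} $\lambda(w)$ is the least eigenvalue of $\bm L_w$ on $\bm1^\perp$. The standard inequalities that we cite are stated in Appendix~\ref{app:aux}.

\section{Main results}

\subsection{Problem formulation}

\paragraph{Semi-random comparison graph.}
Each pair of items belongs to $\ER$ independently with probability $p$. Having seen $\ER$, the adversary picks any set of pairs $\SR\supseteq\ER$. Only $\SR$ is revealed.

\paragraph{Latent scores and pairwise comparisons.}
Label the items so that $\theta_1^\star\ge\dots\ge\theta_n^\star$, normalize so that $\ts\perp\bm1$, and set $\kappa\coloneqq e^{\theta_1^\star-\theta_n^\star}$. Once $\SR$ is fixed, each of its pairs is compared $L$ times under the BTL model, all outcomes being independent. Let $y_{ij}=1-y_{ji}$ be the fraction of the comparisons between $i$ and $j$ won by $i$.

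\paragraph{Top-$K$ recovery.}
We assume $\Delta_K\coloneqq\theta_K^\star-\theta_{K+1}^\star>0$. An estimate achieves exact recovery if each of its first $K$ entries exceeds all of the remaining ones.

\subsection{Exact recovery by the weighted MLE}

For weights $w$ supported on $\SR$, the weighted MLE is
\[
\mle\coloneqq\arg\min_{\bm\theta\perp\bm1}\cL_w(\bm\theta),\qquad
\cL_w(\bm\theta)\coloneqq L\sum_{i>j}w_{ij}\big(\log(1+e^{\theta_{ij}})-y_{ij}\theta_{ij}\big).
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,\dots,C_4$ for which the following holds. Assume $np\ge C_1\log n$ and $npL\ge C_2\kappa^2\log^3 n$. Let $w$ be either
\begin{enumerate}
\item[(a)] the unit weights on $\SR$, or
\item[(b)] the output of the reweighting algorithm of \cite{YCOM24}, recalled as Algorithm~\ref{alg:mmwu} below.
\end{enumerate}
With probability at least $1-n^{-10}$, the weighted MLE exists, is unique, and satisfies
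\[
\|\mle-\ts\|_\infty\le C_3\kappa\sqrt{\frac{\log n}{npL}}.
\]
On the same event it achieves exact recovery if $n^2pL\ge C_4\kappa^2n\log(n)/\Delta_K^2$. Algorithm~\ref{alg:mmwu} uses $O((n+|\SR|)\log^3n)$ arithmetic operations.
\end{theorem}

\paragraph{Relation to the original theorem.}
Case (b) contains \cite[Theorem~1]{YCOM24}, which assumes $npL\ge C_2\kappa^4\log^3n$. Case (a) gives the same guarantee with no reweighting and no knowledge of $p$.

\paragraph{Optimal sample complexity.}
Appendix~\ref{app:sharp} shows that the second assumption can be weakened to $npL\ge C_2\kappa^2\log n$. For bounded $\kappa$, the sample complexity then matches the lower bound of \cite{CS15} over the whole range of $\Delta_K$.

\section{Two components of the proof}

\subsection{Weighted MLE}

The statistical content of Theorem~\ref{thm:main} is a statement about one fixed graph, proved in Section~\ref{sec:mle}.

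\begin{theorem}\label{thm:fixed}
Fix a comparison graph and deterministic weights $w_{ij}\in[0,1]$ supported on its edges, with $\lambda(w)>0$. Put
\[
\rho\coloneqq16\kappa\sqrt{\frac{\log n}{\lambda(w)L}}.
\]
If $21\rho\log n\le1$, then with probability at least $1-n^{-14}$ the weighted MLE exists, is unique, and satisfies $\osc(\mle-\ts)\le2\rho$.
\end{theorem}

\subsection{Choice of weights}

It remains to check that the weights have a spectral gap of order $np$. The Laplacian $\bm L_{\mathrm{ER}}$ of $\ER$ is a sum of independent positive semidefinite matrices of norm at most $2$, and its mean is $np\bm I$ on $\bm1^\perp$. By the Chernoff bounds (Fact~\ref{fact:chernoff}), the event
\begin{equation}\label{eq:ER}
\bm L_{\mathrm{ER}}\succeq\tfrac12np\,\bm I\ \text{ on }\bm1^\perp,\qquad\text{and all degrees in $\ER$ are at most }2np
\end{equation}
fails with probability at most $ne^{-np/16}+ne^{-np/3}$. This is at most $2n^{-14}$ when $np\ge240\log n$.

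On the event \eqref{eq:ER}, the unit weights have $\lambda(w)\ge np/2$, because $\bm L_w\succeq\bm L_{\mathrm{ER}}$. Case (b) uses the following lemma, proved in Section~\ref{sec:sdp}.

\begin{lemma}\label{lem:mmwu}
Algorithm~\ref{alg:mmwu} returns weights in $[0,1]$ supported on $\SR$, using $O((n+|\SR|)\log^3n)$ arithmetic operations. If \eqref{eq:ER} holds, they satisfy $\lambda(w)\ge np/32$ with probability at least $1-n^{-14}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases $\lambda(w)\ge np/32$ with probability at least $1-3n^{-14}$, and then $\rho\le91\kappa\sqrt{\log(n)/(npL)}$. The weights are chosen without the outcomes, so we may condition on the graph and the weights. For large $C_2$, Theorem~\ref{thm:fixed} applies and gives the error bound. The total failure probability is at most $4n^{-14}\le n^{-10}$. Finally, for $i\le K<j$ we have $\widehat\theta_{ij}\ge\Delta_K-2\rho$, which is positive when $C_4$ is large.
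\end{proof}

\section{Analysis of weighted MLE}\label{sec:mle}

This section proves Theorem~\ref{thm:fixed}. The loss is invariant under adding a constant to all scores, and
\begin{equation}\label{eq:grad}
\nabla\cL_w(\bm\theta)=L\sum_{i>j}w_{ij}\big(\sigma(\theta_{ij})-y_{ij}\big)\bm b_{ij}.
\end{equation}
Its Hessian at any point is the Laplacian of a connected weighted graph, so it is strictly convex on $\bm1^\perp$. At the ground truth, define the Hessian weights, the Hessian, its gap, and the effective resistances by
\[
c_{ij}\coloneqq Lw_{ij}\sigma'(\theta^\star_{ij}),\qquad \bm H\coloneqq\bm L_c,\qquad\mu\coloneqq\lambda(c),\qquad\Omega_{ij}\coloneqq\bm b_{ij}^\top\bm H^\dagger\bm b_{ij}\le\frac2\mu.
\]
Since $\sigma'(s)\ge e^{-|s|}/4$, we have $Lw_{ij}\le4\kappa c_{ij}$ and hence $L\lambda(w)\le4\kappa\mu$. Therefore
\begin{equation}\label{eq:compare}
Lw_{ij}^2\le4\kappa c_{ij}\qquad\text{and}\qquad32\kappa\,\Omega_{ij}\log n\le\frac{64\kappa\log n}{\mu}\le\rho^2.
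\end{equation}

Let $\bm g\coloneqq-\bm H^\dagger\nabla\cL_w(\ts)$ be the Newton step from $\ts$. Let $\bm u$ be a solution of
\begin{equation}\label{eq:box}
\text{minimize}\quad\cL_w(\ts+\bm g+\bm u)\qquad\text{subject to}\quad\osc(\bm u)\le\tfrac13.
\end{equation}
The feasible set is compact modulo constant vectors, so a solution exists, and we take $\bm u\perp\bm1$. The three steps of the proof are as follows.

\begin{lemma}\label{lem:noise}
With probability at least $1-n^{-14}$, we have $g_{kl}^2\le32\kappa\,\Omega_{kl}\log n$ for all $k\ne l$.
\end{lemma}

\begin{lemma}\label{lem:cut}
If $\osc(\bm g)\le1/3$, then every upper level set $S$ of the solution $\bm u$ of \eqref{eq:box} satisfies
\[
\sum_{i\in S,\,j\notin S}c_{ij}\,(u_{ij}-2g_{ij}^2)\le0.
\]
\end{lemma}

\begin{lemma}\label{lem:level}
Let $a>0$, and let $\bm u\in\R^n$ be any vector whose upper level sets $S$ all satisfy
\begin{equation}\label{eq:cut}
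\sum_{i\in S,\,j\notin S}c_{ij}\,(u_{ij}-a\,\Omega_{ij})\le0.
\end{equation}
Then $\osc(\bm u)\le21a\log(n)/\mu$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
On the event of Lemma~\ref{lem:noise}, \eqref{eq:compare} gives $\osc(\bm g)\le\rho<1/3$. By Lemma~\ref{lem:cut}, condition \eqref{eq:cut} holds with $a=64\kappa\log n$. Lemma~\ref{lem:level} and \eqref{eq:compare} now yield
\[
\osc(\bm u)\le21\rho^2\log n\le\rho<\tfrac13.
\]
So the constraint in \eqref{eq:box} is inactive. By strict convexity, $\ts+\bm g+\bm u$ is the unique weighted MLE, and its error satisfies $\osc(\bm g+\bm u)\le2\rho$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

Put $\bm v=\bm H^\dagger\bm b_{kl}$. By \eqref{eq:grad},
\[
g_{kl}=\sum_{i>j}w_{ij}v_{ij}\cdot L\big(y_{ij}-\sigma(\theta^\star_{ij})\big).
\]
This is a sum of independent centered terms, one for each comparison. The squared lengths of their ranges add up to
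\[
L\sum_{i>j}w_{ij}^2v_{ij}^2\le4\kappa\,\bm v^\top\bm H\bm v=4\kappa\,\Omega_{kl}.
\]
By Hoeffding's inequality (Fact~\ref{fact:hoeffding}), the claim fails for the pair $\{k,l\}$ with probability at most $2n^{-16}$. A union bound over the pairs finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:cut}}

Define $f_{ij}(s)\coloneqq\big(\sigma(\theta^\star_{ij}+s)-\sigma(\theta^\star_{ij})\big)/\sigma'(\theta^\star_{ij})$. Since $\nabla\cL_w(\ts)=-\bm H\bm g$, formula \eqref{eq:grad} becomes
\begin{equation}\label{eq:gradf}
\nabla\cL_w(\ts+\bm x)=\sum_{i>j}c_{ij}\big(f_{ij}(x_{ij})-g_{ij}\big)\bm b_{ij}.
\end{equation}
Each summand is unchanged when $i$ and $j$ are swapped, because $f_{ji}(-s)=-f_{ij}(s)$. From $|\sigma''|\le\sigma'$ we get $|f_{ij}''|\le f_{ij}'$, and hence $e^{-|s|}\le f'_{ij}(s)\le e^{|s|}$. Thus
\begin{equation}\label{eq:f}
f_{ij}(0)=0,\quad f'_{ij}(0)=1,\qquad\text{and}\qquad f'_{ij}\ge\tfrac12,\quad|f''_{ij}|\le2\quad\text{on }[-\tfrac23,\tfrac23].
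\end{equation}
For $i\in S$ and $j\notin S$ we have $0\le u_{ij}\le1/3$ and $|g_{ij}|\le1/3$, so
\[
f_{ij}(g_{ij}+u_{ij})-g_{ij}\ \ge\ \tfrac12u_{ij}+f_{ij}(g_{ij})-g_{ij}\ \ge\ \tfrac12u_{ij}-g_{ij}^2.
\]
Lowering $\bm u$ on $S$ by a small common amount does not increase its oscillation. Optimality in \eqref{eq:box} therefore gives
\[
0\ \ge\ \bm1_S^\top\nabla\cL_w(\ts+\bm g+\bm u)\ \ge\sum_{i\in S,\,j\notin S}c_{ij}\big(\tfrac12u_{ij}-g_{ij}^2\big),
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:level}}

We first recall Foster's bound. For $S\subseteq\{1,\dots,n\}$, let $\bm H_S$ be the Laplacian of the weights $c_{ij}$ with both ends in $S$. It has rank at most $|S|$, and $\bm0\preceq\bm H_S\preceq\bm H$. Hence
\begin{equation}\label{eq:foster}
\sum_{i,j\in S,\ i>j}c_{ij}\Omega_{ij}=\tr\big((\bm H^\dagger)^{1/2}\bm H_S(\bm H^\dagger)^{1/2}\big)\le|S|.
\end{equation}

Put $h\coloneqq2a/\mu$, so that $a\Omega_{ij}\le h$ for all pairs, and write $S_t\coloneqq\{i:u_i>t\}$. Let $m$ be a median of the entries of $\bm u$. Fix $t\ge m$ and set $\phi_i\coloneqq\max\{u_i-t,0\}$. We bound $\bm\phi^\top\bm H\bm\phi$ from both sides.

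\paragraph{Upper bound.}
A pair with $u_i>u_j$ is separated by $S_s$ for a set of levels $s\ge t$ of length $\phi_{ij}$. Integrating \eqref{eq:cut} with $S=S_s$ over $s\ge t$ therefore gives
\[
\sum_{(i,j):\,u_i>u_j}c_{ij}\,\phi_{ij}\,(u_{ij}-a\Omega_{ij})\le0.
\]
The pairs in this sum are of two kinds.
\begin{itemize}
\item If $u_j\le t-h$, then either $\phi_{ij}=0$ or $u_{ij}-a\Omega_{ij}\ge u_i-t=\phi_{ij}$. In both cases $\phi_{ij}(u_{ij}-a\Omega_{ij})\ge\phi_{ij}^2$.
\item Otherwise $i,j\in S_{t-h}$. Since $u_{ij}\ge\phi_{ij}\ge0$,
\[
\phi_{ij}(u_{ij}-a\Omega_{ij})\ge\tfrac12\phi_{ij}^2-\tfrac12(a\Omega_{ij})^2\ge\tfrac12\phi_{ij}^2-\tfrac12ha\,\Omega_{ij}.
\]
\end{itemize}
Summing and using \eqref{eq:foster}, we obtain
\[
\bm\phi^\top\bm H\bm\phi\le ha\,|S_{t-h}|=\tfrac12\mu h^2\,|S_{t-h}|.
\]

\paragraph{Lower bound.}
The vector $\bm\phi$ vanishes on at least $n/2$ items and exceeds $2h$ on $S_{t+2h}$. By the definition of the spectral gap,
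\[
\bm\phi^\top\bm H\bm\phi\ge\frac\mu n\sum_{i>j}\phi_{ij}^2\ge2\mu h^2\,|S_{t+2h}|.
\]

\paragraph{Conclusion.}
The two bounds show that
\begin{equation}\label{eq:contract}
|S_{t+2h}|\le\tfrac14|S_{t-h}|\qquad\text{for all }t\ge m.
\end{equation}
So $S_{m-h+3hk}$ is empty for $k=\lfloor\log_4n\rfloor+1$, and
\[
\max_iu_i-m\le h(2+3\log_4n)\le7h\log_4n.
\]
The upper level sets of $-\bm u$ are the complements of those of $\bm u$, so $-\bm u$ also satisfies \eqref{eq:cut}. The same bound thus holds for $m-\min_iu_i$. Hence $\osc(\bm u)\le14h\log_4n\le21a\log(n)/\mu$.\qed

\medskip
This completes the proof of Theorem~\ref{thm:fixed}, and of Theorem~\ref{thm:main} for unit weights.

\section{Analysis of SDP-based reweighting}\label{sec:sdp}

This section is needed only for case (b) of Theorem~\ref{thm:main}.

\subsection{The algorithm}

Algorithm~\ref{alg:mmwu} is the matrix multiplicative weights method of \cite[Algorithm~2]{YCOM24}, with its greedy oracle. As in \cite{AK16}, the exponential is evaluated by its Taylor series. We omit a normalization that multiplies all gains by the same positive number. The output is the average of the oracle's responses, as in the analysis of \cite{YCOM24}.

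\begin{algorithm}[ht]
\caption{Reweighting \cite{YCOM24}, with a fixed constant $\epsilon\in(0,1/8]$}\label{alg:mmwu}
\begin{enumerate}
\item Set $\eta=\epsilon/(4np)$, $T=\lceil8\epsilon^{-2}\log n\rceil$, $k=\lceil80\log(n^{16}T)\rceil$, $D=\lfloor2np\rfloor$ and $w^{(0)}=0$. Let $P$ be the Taylor polynomial of $e^{-x}$ at $0$ of degree $d=\lceil10\epsilon T\rceil$.
\item For $t=0,\dots,T-1$:
\begin{enumerate}
\item Draw $\bm R\in\{\pm1/\sqrt k\}^{n\times k}$ uniformly and compute $\bm U=P(\eta\bm L_{w^{(t)}})\bm R$.
\item Give each edge of $\SR$ the gain $\gamma_{ij}=\|\bm U^\top\bm b_{ij}\|_2^2$.
\item Scan the edges by decreasing gain. Keep an edge if each of its ends has fewer than $D$ kept edges. Let $\widehat w$ be the indicator of the kept edges, and set $w^{(t+1)}=w^{(t)}+\widehat w$.
\end{enumerate}
\item Return $w=w^{(T)}/T$.
\end{enumerate}
\end{algorithm}

\subsection{Proof of Lemma~\ref{lem:mmwu}}

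The output is an average of indicators of subsets of $\SR$. The cost of a round is dominated by $dk$ products of a sparse Laplacian with a vector, and one sort. As $T$, $d$ and $k$ are $O(\log n)$, the running time follows.

Now assume \eqref{eq:ER}. Regard all Laplacians as operators on $\bm1^\perp$, and put $\bm W_t\coloneqq\exp(-2\eta\bm L_{w^{(t)}})$. Each $\widehat w$ has degrees at most $2np$, so $\eta\bm L_{\widehat w}\preceq\epsilon\bm I$ and $\eta\bm L_{w^{(t)}}\preceq\epsilon T\bm I$.

\paragraph{The gains.}
For $0\le x\le\epsilon T$ we have $|P(x)-e^{-x}|\le x^{d+1}/(d+1)!\le(e/10)^{10\epsilon T}\le e^{-x}/100$. Hence $0.98\bm W_t\preceq P(\eta\bm L_{w^{(t)}})^2\preceq1.03\bm W_t$. Apply Fact~\ref{fact:jl} in each round, conditionally on the earlier rounds. With probability at least $1-n^{-14}$, for all rounds and edges,
\begin{equation}\label{eq:gains}
\tfrac23\,\bm b_{ij}^\top\bm W_t\bm b_{ij}\le\gamma_{ij}\le\tfrac43\,\bm b_{ij}^\top\bm W_t\bm b_{ij}.
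\end{equation}

\paragraph{The greedy step.}
The kept edges have at least half the total gain of $\ER$, by the usual exchange argument (cf.\ \cite{Mes06}). Among the edges of gain greater than $s$, let $M_s$ be the kept ones and $E_s$ those in $\ER$. Each edge of $E_s\setminus M_s$ has an end of degree $D$ in $M_s$. Such a vertex has degree at most $D$ in $E_s$, so it meets no more edges of $E_s\setminus M_s$ than of $M_s\setminus E_s$. Thus $|E_s\setminus M_s|\le2|M_s\setminus E_s|$, and so $|E_s|\le2|M_s|$. Integrating over $s\ge0$ proves the claim.

\paragraph{The potential.}
Together with \eqref{eq:gains} and \eqref{eq:ER}, the claim gives
\[
\tr(\bm L_{\widehat w}\bm W_t)\ge\tfrac14\tr(\bm L_{\mathrm{ER}}\bm W_t)\ge\tfrac18np\,\tr\bm W_t.
\]
By the Golden--Thompson inequality (Fact~\ref{fact:gt}) and the bound $e^{-2x}\le1-x$ on $[0,1/2]$,
\[
\tr\bm W_{t+1}\le\tr\big(\bm W_t(\bm I-\eta\bm L_{\widehat w})\big)\le(1-\epsilon/32)\tr\bm W_t.
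\]
Therefore $e^{-2\eta T\lambda(w)}\le\tr\bm W_T\le ne^{-\epsilon T/32}$, which gives $\lambda(w)\ge np\,(1/16-\epsilon/4)\ge np/32$.\qed

\medskip
The same bound holds for any oracle that returns weights in $[0,1]$ with degrees at most $2np$ and at least half the best possible gain. This includes the linear programming oracle of \cite{YCOM24}.

\section{Discussion}

The guarantee of \cite{YCOM24} follows from the optimality conditions of the MLE, summed over the level sets of the Newton residual. We mention two questions that our argument does not settle.
\begin{itemize}
\item \emph{Adversaries who see the outcomes.} Lemma~\ref{lem:noise} needs the graph to be chosen before the comparisons are made. Yang and Ma \cite{YM26} let the added edges depend on the initial outcomes, with a rate larger by a factor $\log n$. Is that factor necessary in their model?
\item \emph{Other ranking models.} Lemma~\ref{lem:level} concerns only a weighted graph, and Lemma~\ref{lem:cut} rests on the local estimates \eqref{eq:f}. It is natural to look for versions of both for multiway comparisons.
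\end{itemize}

\appendix

\section{Auxiliary facts}\label{app:aux}

Case (a) of Theorem~\ref{thm:main} uses only Facts~\ref{fact:hoeffding} and~\ref{fact:chernoff}. Case (b) adds Facts~\ref{fact:jl} and~\ref{fact:gt}. Fact~\ref{fact:es} is used only in Appendix~\ref{app:sharp}.

\begin{fact}[Hoeffding; {\cite[Theorem~2.8]{BLM13}}]\label{fact:hoeffding}
If $Z$ is a sum of independent centered variables with values in intervals of lengths $\ell_1,\ell_2,\dots$, then $\P[|Z|>s]\le2\exp(-2s^2/\sum_r\ell_r^2)$ for $s>0$.
\end{fact}

\begin{fact}[Chernoff; {\cite[Theorem~5.1.1]{Tro15}}]\label{fact:chernoff}
Let $\bm Z$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $B$, with $\E\bm Z=\nu\bm I$. Then $\P[\lambda_{\min}(\bm Z)\le\nu/2]\le Ne^{-\nu/(8B)}$. Also, $\P[\mathrm{Binomial}(n,p)\ge2np]\le e^{-np/3}$.
\end{fact}

\begin{fact}[Random projection; \cite{Ach03}]\label{fact:jl}
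Fix $\bm x\in\R^n$ and let $\bm R$ be uniform in $\{\pm1/\sqrt k\}^{n\times k}$. With probability at least $1-2e^{-k/80}$, we have $\frac34\|\bm x\|_2^2\le\|\bm R^\top\bm x\|_2^2\le\frac54\|\bm x\|_2^2$.
\end{fact}

\begin{fact}[Golden--Thompson; {\cite[Section~IX.3]{Bha97}}]\label{fact:gt}
For real symmetric matrices, $\tr e^{\bm A+\bm B}\le\tr(e^{\bm A}e^{\bm B})$.
\end{fact}

\begin{fact}[Efron--Stein and its exponential form; {\cite[Theorems~3.1 and~6.7]{BLM13}}]\label{fact:es}
Let $Z$ be a function of finitely many independent bits, and let $Z^e$ be its value after bit $e$ is flipped. If $\sum_e(Z^e-Z)^2\le V$ for every input, then $\Var Z\le V$ and $\P[|Z-\E Z|>s]\le2e^{-s^2/(2V)}$ for $s>0$.
\end{fact}

\section{Removing the \texorpdfstring{$\log^2(n)$}{log-squared} factor}\label{app:sharp}

In Section~\ref{sec:mle} the parameter $a$ carried a factor $\log n$ from a union bound. Centering the error at its mean, instead of at $\bm g$, removes this factor.

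\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:fixed}, replace the assumption on $\rho$ by $42\rho\le1$. With probability at least $1-n^{-14}$, the weighted MLE exists, is unique, and satisfies $\osc(\mle-\ts)\le9\rho$. Consequently, Theorem~\ref{thm:main} holds with its second assumption weakened to $npL\ge C_2\kappa^2\log n$.
\end{theorem}

\begin{proof}
Keep the notation of Section~\ref{sec:mle}, and write $\|\bm x\|_H^2=\bm x^\top\bm H\bm x$. By \eqref{eq:compare}, $\mu\ge16$. Here we use a surrogate loss, an idea also found in \cite{HLX26}. Redefine each $f_{ij}$ outside $[-2/3,2/3]$ by continuing it along its tangent lines. By \eqref{eq:f}, for all real $r$ and $s$,
\begin{equation}\label{eq:fglobal}
f'_{ij}(r)\ge\tfrac12,\qquad|f_{ij}(r+s)-f_{ij}(r)-f'_{ij}(r)s|\le s^2.
\end{equation}
For every set of outcomes there is a unique $\bm\delta\perp\bm1$ with
\begin{equation}\label{eq:surrogate}
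\sum_{i>j}c_{ij}f_{ij}(\delta_{ij})\bm b_{ij}=-\nabla\cL_w(\ts),
\end{equation}
because the left side is the gradient of a strongly convex function on $\bm1^\perp$. If $\osc(\bm\delta)\le2/3$, then \eqref{eq:gradf} shows that $\ts+\bm\delta$ is the weighted MLE.

\medskip\noindent\emph{Fluctuations.}
Fix all the outcomes. For a single comparison $e$, let $w_e$ and $\bm b_e$ be the weight and the vector $\bm b_{ij}$ of its pair. Let $\bm x^e$ be the change in $\bm\delta$ when the outcome of $e$ is flipped. Then
\begin{equation}\label{eq:flip}
\sum_{i>j}c_{ij}\big(f_{ij}(\delta_{ij}+x^e_{ij})-f_{ij}(\delta_{ij})\big)\bm b_{ij}=\pm w_e\bm b_e.
\end{equation}
The inner product with $\bm x^e$ gives $\frac12\|\bm x^e\|_H^2\le|\bm b_e^\top\bm x^e|\le\sqrt{2/\mu}\,\|\bm x^e\|_H$. Hence $\|\bm x^e\|_H^2\le8/\mu$.

Let $\widetilde{\bm H}\succeq\bm H/2$ be the Laplacian with weights $c_{ij}f'_{ij}(\delta_{ij})$. Fix $k\ne l$ and put $\bm v=\widetilde{\bm H}^\dagger\bm b_{kl}$. This vector does not depend on $e$, and $\|\bm v\|_H^2\le2\bm b_{kl}^\top\widetilde{\bm H}^\dagger\bm b_{kl}\le4\Omega_{kl}$. Take the inner product of \eqref{eq:flip} with $\bm v$. By \eqref{eq:fglobal} and Cauchy--Schwarz,
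\begin{align*}
|x^e_{kl}|&\le w_e|\bm b_e^\top\bm v|+\sum_{i>j}c_{ij}|v_{ij}|(x^e_{ij})^2\\
&\le w_e|\bm b_e^\top\bm v|+\Big(\frac8\mu\sum_{i>j}c_{ij}v_{ij}^2(x^e_{ij})^2\Big)^{1/2}.
\end{align*}
Let $\Gamma\coloneqq\max_{i\ne j}\sum_e(x^e_{ij})^2/\Omega_{ij}$. Square the last display and sum over $e$. Using \eqref{eq:compare} and $\Omega_{ij}\le2/\mu$, we get
\[
\sum_e(x^e_{kl})^2\le\Big(8\kappa+\frac{32\Gamma}{\mu^2}\Big)\|\bm v\|_H^2\le\Big(32\kappa+\frac\Gamma2\Big)\Omega_{kl}.
\]
As $k$ and $l$ were arbitrary, $\Gamma\le64\kappa$. This holds for every set of outcomes, so Fact~\ref{fact:es} applies to $\delta_{kl}$ with $V=64\kappa\Omega_{kl}$. It gives $\Var\delta_{kl}\le64\kappa\Omega_{kl}$. With \eqref{eq:compare} and a union bound, it also gives $\osc(\bm\delta-\E\bm\delta)\le8\rho$ with probability at least $1-n^{-14}$.

\medskip\noindent\emph{Bias.}
Let $S$ be an upper level set of the deterministic vector $\bm u\coloneqq\E\bm\delta$. Multiply \eqref{eq:surrogate} by $\bm1_S^\top$ and take expectations. The right side has mean zero. By \eqref{eq:fglobal}, $\E f_{ij}(\delta_{ij})\ge f_{ij}(u_{ij})-\Var\delta_{ij}$, so
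\[
0=\sum_{i\in S,\,j\notin S}c_{ij}\,\E f_{ij}(\delta_{ij})\ge\sum_{i\in S,\,j\notin S}c_{ij}\big(\tfrac12u_{ij}-64\kappa\,\Omega_{ij}\big).
\]
Lemma~\ref{lem:level} with $a=128\kappa$, together with \eqref{eq:compare}, gives $\osc(\bm u)\le42\rho^2\le\rho$.

Thus $\osc(\bm\delta)\le9\rho<2/3$ with probability at least $1-n^{-14}$, and on this event $\mle=\ts+\bm\delta$. The last assertion follows by using this bound in place of Theorem~\ref{thm:fixed} in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
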